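# Federated Trilevel Learning Below the 1/ε Barrier: The Optimal Iteration Exponent Is k/(k+2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao et al. (2024) approximate a federated trilevel problem by cutting planes and reach an $\epsilon$-stationary point of the approximation in $\mathcal O(\epsilon^{-2})$ asynchronous master iterations. Later methods for related formulations need $\mathcal O(\epsilon^{-1})$, which is the limit when each iteration uses one gradient per worker. We show that local computation breaks this limit, with no additional smoothness and with messages of logarithmic length.

Let $k$ be the largest rank of the constraints on a single worker. It is at most the first-level dimension plus the number of cuts. With delay bound $\tau$, our method needs $\mathcal O(\tau\,\epsilon^{-k/(k+2)})$ master iterations, whatever the dimensions of the second and third levels. We also prove that, in terms of the rank, the exponent $k/(k+2)$ is optimal for every $k\ge2$. The lower bound covers all randomized algorithms with short messages, even with unlimited local computation.

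## 1 Introduction

Robust hyperparameter optimization, domain adaptation and robust architecture search each involve three nested decisions. With data spread over $N$ workers, they lead to the trilevel optimization (TLO) problem

$$
\begin{aligned}
\min\ &\textstyle\sum_j f_{1,j}(x_1,x_2,x_3)\\
\text{s.t. }&x_2=\arg\min_{x_2'}\textstyle\sum_j f_{2,j}(x_1,x_2',x_3)\\
&\quad\text{s.t. }x_3=\arg\min_{x_3'}\textstyle\sum_j f_{3,j}(x_1,x_2',x_3'),
\end{aligned}\tag{1}
$$

where $x_i\in\mathbb R^{d_i}$. The AFTO method of Jiao et al. (2024) replaces the two lower levels by cutting planes, which it refines until iteration $T_1$. Its main theorem states that the squared stationarity gap of the resulting problem falls below $\epsilon$ within $\mathcal O(\epsilon^{-2})$ master iterations. The constant grows like $\tau^4$.

The rate has since been lowered to $\mathcal O(\epsilon^{-3/2})$ and $\mathcal O(\epsilon^{-1})$ for related reformulations (Jiao et al. 2026; Jiao, Yang, and Huang 2026). In high dimension, $\Omega(\epsilon^{-1})$ gradient evaluations are necessary (Carmon et al. 2020). A master iteration, however, is a unit of communication, and a worker can evaluate many gradients between two messages. This leaves two questions: 1) can local work reduce the number of master iterations polynomially below $1/\epsilon$ while messages stay short, and 2) if so, how far?

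We answer both. The cuts see each worker through only $k$ linear forms. A worker cannot efficiently compute its optimal value as a function of these forms, because its other variables pose a high-dimensional non-convex problem. It can, however, compute a substitute whose stationary points lift back to the full space. The master minimizes a short summary of these substitutes globally and then refines the answer.

Our contributions are the following.

**1.** For the problem, stationarity gap and delay model of AFTO, we prove the iteration complexity $T_1+\mathcal O(\tau\,\epsilon^{-k/(k+2)})$. Here $k\le d_1+M$, and $M$ is the number of cuts. This is polynomially better than $1/\epsilon$ for every fixed $d_1$ and $M$.

**2.** The communication after iteration $T_1$ is $\widetilde{\mathcal O}(\epsilon^{-k/(k+2)})$ bits, independently of $d_2$, $d_3$ and $\tau$.

**3.** We prove a lower bound with the same exponent and the same dependence on $\tau$, for every $k\ge2$.

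The price is computation, which is polynomial in $1/\epsilon$ only for fixed $k$ and $N$. Our results concern iterations and communication, not running time.

## 2 Related Work

### 2.1 Trilevel Optimization

Sato, Tanaka, and Takeda (2021) gave a gradient method for TLO with an asymptotic guarantee. AFTO added asynchrony and the rate $\mathcal O(\epsilon^{-2})$, and a zeroth-order successor has the same rate (Jiao, Yang, and Jian 2025). Jiao et al. (2026) obtain $\mathcal O(\epsilon^{-3/2})$ for a value-function reformulation. Jiao, Yang, and Huang (2026) obtain $\mathcal O(\epsilon^{-1})$ for a penalized relaxation with non-linear cuts. On the AFTO problem itself, the proximal gradient method gives $\mathcal O(\epsilon^{-1})$ if the master solves quadratic programs (Nesterov 2013). We know of no smaller exponent for this problem under Lipschitz gradients.

### 2.2 Polyhedral Approximation and Local Search

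Our algorithm adapts two classical ideas. Vavasis (1993) combines a coarse grid with descent, as Aldous (1983) did with random sampling on graphs. For one smooth function on a $D$-dimensional cube, this takes $\mathcal O(\epsilon^{-D/(D+2)})$ queries. Dudley (1974) and Bronshtein and Ivanov (1975) approximate convex bodies by polytopes with few facets, and our summaries use their argument. The new ingredient is a local closure procedure, which lets us replace the total dimension $D$ by the rank $k$ of one worker.

For a single function, the exponent of Vavasis is not optimal in dimension two (Bubeck and Mikulincer 2020; Hollender and Zampetakis 2023). In our setting it is. Communication lower bounds for discrete local search were proved by Babichenko, Dobzinski, and Nisan (2019). Our proof uses the classical adversary argument of Aaronson (2006) and the lifting theorem of Chattopadhyay et al. (2021). Keeping consecutive vertices of a path in two registers is familiar from fixed-point lower bounds (Rubinstein 2016). What we add is a multiscale construction that attains the exact exponent.

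## 3 Asynchronous Federated Trilevel Learning with Local Paraboloids

We first recall the problem that AFTO solves. We then describe what each worker prepares locally, and finally the exchange with the master.

### 3.1 Hyper-Polyhedral Approximation

We leave the first $T_1$ iterations of AFTO unchanged. They produce a point $w^0$ and the problem

$$
\begin{aligned}
\min\ &\textstyle\sum_{j=1}^N f_{1,j}(x_{1,j},x_{2,j},x_{3,j})\\
\text{s.t. }&x_{1,j}=z_1,\quad j=1,\dots,N,\\
&\textstyle\sum_{i=1}^3a_{i,l}^\top z_i+\sum_{i=2}^3\sum_{j=1}^N b_{i,j,l}^\top x_{i,j}\le c_l,\quad l=1,\dots,M.
\end{aligned}\tag{2}
$$

From now on, $x_j$ collects the coordinates on which $f_j:=f_{1,j}$ depends, $z$ collects all other variables, and $w=(x_1,\dots,x_N,z)$. The Lagrangian is

$$
L_p(w,y)=\textstyle\sum_j f_j(x_j)+y^\top(Bw-c).
$$

As in AFTO, $y=(\lambda,\theta)$ ranges over the box $Y$ given by $0\le\lambda_l\le\sqrt{\alpha_4}$ and $\|\theta_j\|_\infty\le\sqrt{\alpha_5}/d_1$. Put

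$$
h(w)=\max_{y\in Y}y^\top(Bw-c),\qquad F(w)=\textstyle\sum_jf_j(x_j)+h(w).
$$

The function $h$ is convex, piecewise linear, non-negative and known to the master.

Let $B_j$ consist of the columns of $B$ that multiply $x_j$. The **coupling rank** is

$$
k=\max\{1,\ \max_j\operatorname{rank}B_j\}\le d_1+M.
$$

Write $x_j=U_ju_j+v_j$, where the columns of $U_j$ are an orthonormal basis of the row space of $B_j$ and $v_j\in\ker B_j$. Then $h$ depends only on $(u,z)$. For ease of notation we let every $u_j$ have $k$ coordinates. All estimates also hold with fewer.

### 3.2 Local Paraboloid Approximation

We describe one worker and drop the index $j$. Write $f(u,v)=f(Uu+v)$, and subtract a constant so that $f(0)=0$. The constants $L,L_0,R$ are those of Assumptions 1 and 2 below, and $0<\epsilon\le L^2R^2$. Set

$$
\delta=\tfrac1{25}\sqrt{\epsilon/N},\qquad \nu=\delta^2/L,\qquad L_1=2(L_0+12\sqrt k\,LR).
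$$

Let $\mathcal U=[-2R,2R]^k$ and $\mathcal V=\{v\in\ker B_j:\|v\|\le2R\}$. Let $\mathcal G\subset\mathcal U$ be the coarsest uniform grid that comes within distance $\nu/L_1$ of every point of $\mathcal U$.

**Building a paraboloid.** For $g\in\mathcal G$ and $v\in\mathcal V$, the routine $\mathrm{Build}(g,v)$ runs projected gradient descent on $f(g,\cdot)$ over $\mathcal V$, from $v$ and with step size $1/L$. It stops at the first iterate $\bar v$ whose next step would have length at most $\delta/L$. It rounds $f(g,\bar v)$ to a number $a$ with error at most $\nu$, and $\nabla_uf(g,\bar v)$ to a vector $p$ with error at most $\delta$. It returns

$$
q(u)=a+p^\top(u-g)+L\|u-g\|^2.
$$

We call $g$ the *anchor* and $\bar v$ the *witness* of $q$. Sending $q$ means sending $(g,a,p)$. The witness stays with the worker.

**Closing the table.** The worker's table starts with $q^0=\mathrm{Build}(g^0,v^0)$, where $x^0=Uu^0+v^0$ and $g^0$ is a grid point nearest to $u^0$. For $g\in\mathcal G$, let $q_g$ be the current table entry with the least value at $g$, with ties broken by age. While the anchor of some $q_g$ is farther than $4\delta/L$ from $g$, the worker adds $\mathrm{Build}(g,\bar v)$, where $\bar v$ is the witness of $q_g$. Let $V$ be the pointwise minimum of the final table.

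**Proposition 1.** *Every table entry $q$, with anchor $g$ and witness $\bar v$, satisfies*

$$
f(u,\bar v)\le q(u)+2\nu-\tfrac L4\|u-g\|^2\quad\text{for all }u.\tag{3}
$$

*The closure ends after at most $(C\sqrt k\,RL_1/\nu)^{k+1}$ evaluations of $(f,\nabla f)$, where $C$ is an absolute constant.*

**Summarizing the table.** Give each $g\in\mathcal G$ the tag $\mathrm{tag}(g)=3Lg-\nabla q_g(g)$. The tags lie in a cube of side $36\sqrt k\,LR$. Divide this cube into $m^k$ equal subcubes. For each occupied subcube, keep $q_g$ for one $g$ whose tag lies there. These entries and $q^0$ form the *summary*.

**Proposition 2.** *The summary has at most $m^k+1$ entries. Its pointwise minimum on $\mathcal U$ is at most $V+324k^2LR^2/m^2+\nu$.*

Both propositions are proved in Appendix A.

### 3.3 Asynchronous Federated Algorithm

We use the delay model of AFTO. In each master iteration, at least $S$ active workers send a message and receive a reply. Every worker is active at least once in any $\tau$ consecutive iterations, and $x_j$ changes only when worker $j$ is active. Unlike in AFTO, a worker may take many local steps between two activations.

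For a tuple $\mathbf q=(q_1,\dots,q_N)$ with one paraboloid per worker, define

$$
\Phi(\mathbf q)=\min_{u\in\mathcal U^N,\ z}\ \textstyle\sum_jq_j(u_j)+h(u,z).\tag{4}
$$

This is a convex quadratic program that is bounded below, so the minimum is attained.

**Algorithm 1** (parameters $m$ and $b$)

1. Each worker closes its table and uploads its summary, $b$ paraboloids per activation.
2. The master selects from the summaries the tuple $\mathbf q$ with the least $\Phi(\mathbf q)$, and a minimizer $(u,z)$ in (4).
3. The master sends worker $j$ a grid point $g_j$ nearest to $u_j$. At its next activation, the worker returns its entry $q_j':=q_{g_j}$.
4. Once all replies have arrived, the master computes a minimizer $(u',z')$ for $\mathbf q'$. If $\Phi(\mathbf q')<\Phi(\mathbf q)-N\nu$, it replaces $(\mathbf q,u,z)$ by $(\mathbf q',u',z')$ and returns to step 3.
5. Otherwise it sends $u_j'$ to worker $j$. The output is $x_j=U_ju_j'+\bar v_j$, where $\bar v_j$ is the witness of $q_j'$, together with $z'$ and an optimal multiplier $y\in Y$ of (4).

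## 4 Discussion

**Definition 1 (Stationarity gap).** As in Jiao et al. (2024),

$$
\mathrm{Gap}(w,y)=\Big(\nabla_wL_p(w,y),\ \eta^{-1}\big(y-\mathcal P_Y(y+\eta\nabla_yL_p(w,y))\big)\Big).
$$

Here $\mathcal P_Y$ is the projection onto $Y$, and $\eta$ equals $\eta_\lambda>0$ on $\lambda$ and $\eta_\theta>0$ on $\theta$.

**Definition 2 ($\epsilon$-stationary point).** A pair $(w,y)$ with $y\in Y$ is $\epsilon$-stationary if $\|\mathrm{Gap}(w,y)\|^2\le\epsilon$. The first master iteration at which the current pair is $\epsilon$-stationary is denoted by $T(\epsilon)$.

**Assumption 1 (Gradient Lipschitz).** Each $\nabla f_j$ is $L$-Lipschitz. We write $L_0$ for a bound on $\|\nabla f_j(0)\|$.

**Assumption 2 (Boundedness).** If $F(w)\le F(w^0)+\epsilon/L$, then $\|x_j\|\le R$ for all $j$.

Assumption 1 follows from the smoothness assumption of AFTO. The analysis of AFTO also assumes that the iterates are bounded and that their movements obey certain upper and lower bounds. Assumption 2 is instead a condition on the problem. We use it only to know that the initial and final iterates satisfy $\|x_j\|\le R$, so it can be replaced by that bound on the iterates. We need no condition on their movements.

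**Theorem 1 (Iteration Complexity).** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le L^2R^2$, and put $K=k^2NL^2R^2/\epsilon$. For an integer $b\ge1$, take $m=\lfloor(bK)^{1/(k+2)}\rfloor$. For every activation schedule and all $\eta_\lambda,\eta_\theta>0$, Algorithm 1 returns an $\epsilon$-stationary point, and*

$$
T(\epsilon)\le T_1+C\,\tau\Big(1+b^{-\frac2{k+2}}\,K^{\frac k{k+2}}\Big),
$$

*where $C$ is an absolute constant.*

**Theorem 2 (Communication Complexity).** *With $b=1$, each message in steps 1–4 contains at most $2k+1$ numbers of $\mathcal O(\log(NL_1^2/\epsilon))$ bits. These steps transmit*

$$
\mathcal O\big(Nk\,K^{k/(k+2)}\log(NL_1^2/\epsilon)\big)
$$

*bits in total. Step 5 sends each worker $k$ coordinates of the answer.*

The proofs are in Appendix B. For example, the robust hyperparameter task of Jiao et al. (2024) has $d_1=1$. Theorem 1 then gives the exponent $(M+1)/(M+3)$, however large the model and the perturbations are.

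In the next theorem, an algorithm may be randomized, each worker may know its whole function, and all computation and all messages from the master are free. We take $\eta_\lambda\le2/\|B\|$. The step-size conditions of AFTO imply this, because the Lipschitz constant of $\nabla L_p$ is at least $\|B\|$.

**Theorem 3 (Lower Bound).** *Fix $k\ge2$ and $\zeta>0$. For every sufficiently small $\epsilon$ there is a finite family of problems (2) with these properties.*

- *They share their cuts and initial point, have coupling rank at most $k$, and have $N=(\log(1/\epsilon))^{\mathcal O(1)}$ workers.*
- *They satisfy Assumptions 1 and 2 with $L=L_0=R=1$.*
- *For each $\tau$ there is a schedule with $S=1$ on which the following holds. If an algorithm's workers send at most $W\ge1$ bits per activation, then on some member of the family, with probability at least $1/3$,*

$$
T(\epsilon)\ge\frac{\tau}{W}\,\epsilon^{-\frac k{k+2}+\zeta}.
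$$

The proof is in Appendix C. Thus, for messages of polylogarithmic length, the exponent in Theorem 1 cannot be lowered.

Three limits of these results should be noted.

1. Like the theorem of AFTO, they concern problem (2). They do not say how well (2) approximates (1).
2. Each worker makes $\mathcal O(\epsilon^{-(k+1)})$ evaluations, and step 2, done by enumeration, solves up to $(m^k+1)^N$ quadratic programs. Neither count depends on $d_2$ or $d_3$, but both are exponential in $k$.
3. The hard problems have many cuts, which are given in advance ($T_1=0$) rather than generated by AFTO. Theorem 3 settles the exponent as a function of the rank. It does not settle it as a function of $d_1+M$.

## 5 Conclusion

With local computation and short messages, the iteration complexity of the hyper-polyhedral trilevel problem is governed by the coupling rank. The optimal exponent is $k/(k+2)$ for every $k\ge2$, compared with $2$ for AFTO and $1$ for the best earlier methods. The results are theoretical, and we report no experiments. How much local computation is needed to attain this exponent remains open.

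## Appendix A: Proofs of Propositions 1 and 2

Points of $\mathcal U\times\mathcal V$ have norm at most $3\sqrt kR$, the diameter of $\mathcal U$ is $4\sqrt kR$, and $\delta\le LR$. Hence every paraboloid satisfies

$$
\|\nabla q(u)-\nabla_uf(0)\|\le3\sqrt kLR+\delta+8\sqrt kLR\le12\sqrt kLR\quad\text{on }\mathcal U.\tag{5}
$$

In particular, $f$ and all paraboloids are $(L_1/2)$-Lipschitz on their domains. Rounding $u$ to the grid changes any of them by at most $\nu/2$.

**Proof of Proposition 1.** Put $\Delta=\|u-g\|$. Smoothness gives

$$
f(u,\bar v)\le a+\nu+p^\top(u-g)+\delta\Delta+\tfrac L2\Delta^2.
$$

Since $\delta\Delta\le\nu+\frac L4\Delta^2$, inequality (3) follows.

Suppose an entry is added at $g$, starting from the witness $\bar v$ of $q_g$. The anchor of $q_g$ is farther than $4\delta/L$ from $g$, so (3) gives $f(g,\bar v)\le q_g(g)-2\nu$. Each projected gradient step taken by Build has length above $\delta/L$ and therefore lowers $f$ by at least $\nu/2$. After $s$ steps and rounding, the new entry has value at most $q_g(g)-\nu-s\nu/2$ at $g$. This costs $s+1$ evaluations.

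All values of all paraboloids on $\mathcal U$ lie in an interval of length $\mathcal O(\sqrt kRL_1)$. So each grid point accounts for $\mathcal O(\sqrt kRL_1/\nu)$ evaluations. There are $(\mathcal O(\sqrt kRL_1/\nu))^k$ grid points. ∎

**Proof of Proposition 2.** By (5), $\|\mathrm{tag}(g)+\nabla_uf(0)\|_\infty\le18\sqrt kLR$. This gives the stated cube, and each subcube has diameter $36kLR/m$.

Let $g,g'$ have tags in the same subcube, and put $D=\mathrm{tag}(g)-\mathrm{tag}(g')$. The function $q_{g'}-q_g$ is affine with slope $D-L(g-g')$, and it is non-positive at $g'$. Therefore

$$
q_{g'}(g)-q_g(g)\le D^\top(g-g')-L\|g-g'\|^2\le\frac{\|D\|^2}{4L}\le\frac{324k^2LR^2}{m^2}.
$$

Since $q_g(g)=V(g)$, this proves the bound on the grid. Passing to an arbitrary point of $\mathcal U$ costs at most $\nu$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Number of exchanges.** Let $\Phi_*$ be the least value of $\Phi$ over tuples from the full tables. Equivalently, $\Phi_*=\min_{u,z}\sum_jV_j(u_j)+h(u,z)$. By Proposition 2, the value $\Phi_0$ chosen in step 2 satisfies

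$$
\Phi_0\le\Phi_*+N\big(324k^2LR^2/m^2+\nu\big).
$$

Every exchange except the last lowers $\Phi$ by more than $N\nu$, and $\nu=\epsilon/(625NL)$. So step 3 is executed $\mathcal O(1+K/m^2)$ times.

**The last step is short.** The entry $q_j'$ is no larger than $q_j$ at $g_j$, so $q_j'(u_j)\le q_j(u_j)+\nu$. The objective in (4) stays convex after subtracting $L\|u\|^2$. Hence

$$
\Phi(\mathbf q')\le\textstyle\sum_jq_j'(u_j)+h(u,z)-L\|u'-u\|^2\le\Phi(\mathbf q)+N\nu-L\|u'-u\|^2.\tag{6}
$$

At termination $\Phi(\mathbf q')\ge\Phi(\mathbf q)-N\nu$, so $\|u'-u\|\le\sqrt{2N}\,\delta/L$.

Let $\bar g_j$ be the anchor of $q_j'$. The table is closed, so $\|\bar g_j-g_j\|\le4\delta/L$. Also $\|g_j-u_j\|\le\nu/L_1\le\delta/L$. Together these give

$$
\|u'-\bar g\|\le7\sqrt N\,\delta/L.\tag{7}
$$

**The artificial bounds are inactive.** Each summary contains $q_j^0$, and $q_j^0(u_j^0)\le f_j(x_j^0)+2\nu$. Thus $\Phi_0\le F(w^0)+2N\nu$. By (3) and (6), the output $w$ satisfies

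$$
F(w)\le\Phi(\mathbf q')+2N\nu\le\Phi_0+3N\nu\le F(w^0)+\epsilon/L.
$$

Assumption 2 gives $\|x_j\|\le R$. Therefore $u_j'$ is interior to $\mathcal U$, and $\|\bar v_j\|\le R$. The projected step from $\bar v_j$ has length at most $\delta/L<R$, so it ends in the interior of $\mathcal V$. It is then an ordinary gradient step, which shows that $\|\nabla_vf_j(\bar g_j,\bar v_j)\|\le\delta$.

**Stationarity.** The optimality conditions of (4) give a maximizer $y$ of $y^\top(Bw-c)$ over $Y$ with

$$
B_j^\top y=-U_j\nabla q_j'(u_j')\quad\text{for all }j,\qquad \nabla_zL_p(w,y)=0.
$$

Since $y$ is a maximizer and $Y$ is a box, the dual part of the gap vanishes. For the primal part, we compare both gradients with their values at the anchor:

$$
\|\nabla_{x_j}L_p(w,y)\|=\|\nabla f_j(x_j)-U_j\nabla q_j'(u_j')\|\le3L\|u_j'-\bar g_j\|+2\delta.
$$

By (7), $\|\mathrm{Gap}(w,y)\|\le23\sqrt N\,\delta<\sqrt\epsilon$.

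**Counting.** Step 1 takes at most $\tau\lceil(m^k+1)/b\rceil$ master iterations. Each exchange takes at most $2\tau$, as does step 5. Since $\frac12(bK)^{1/(k+2)}\le m\le(bK)^{1/(k+2)}$, both $m^k/b$ and $K/m^2$ are $\mathcal O(b^{-2/(k+2)}K^{k/(k+2)})$. This proves Theorem 1.

Each coordinate of $(g,a,p)$ takes at most $(NL_1^2/\epsilon)^{\mathcal O(1)}$ values. For $b=1$, each worker sends and receives $\mathcal O(K^{k/(k+2)})$ messages. This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We define a hard query problem, encode it in a smooth function, split that function among workers of rank $k$, and write the result in the form (2).

Fix an integer $H\ge1$. Let $r$ be a large power of two and put $n=r^k$. Asymptotic notation refers to $n\to\infty$ with $k,H$ fixed, and $\lesssim$ hides a power of $\log n$. For $0\le i\le H$ put

$$
\rho=n^{1+1/H},\quad Q_i=2r^i,\quad s_i=n^4\rho^{i/2},\quad E_i=s_i^2/n,\quad \ell_i=n^3r^is_i,\quad R_0=n\ell_H.
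$$

Because $k\ge2$, we have $r\le\sqrt\rho$. Consequently

$$
s_i\le\ell_i\le E_i,\qquad nE_{i-1}=n^{-1/H}E_i,\qquad Q_is_i=o(\ell_{i-1}).\tag{8}
$$

### C.1 A query problem

A *task* of level $0$ is a bit, called its *value*. It has one *cell*, which stores this bit.

A task of level $i\ge1$ has $n$ steps. Step $j$ consists of $k\log_2Q_i$ tasks of level $i-1$, whose values are the binary digits of a vector $D_j\in\{0,\dots,Q_i-1\}^k$. The *keys* of the task are $\kappa_0=0$ and $\kappa_j=\kappa_{j-1}+D_j$. Its value is the parity of the first coordinate of $\kappa_n$. It has a cell $(j,\kappa)$ for each $0\le j\le n$ and $\kappa\in\{0,\dots,nQ_i-1\}^k$. That cell stores $1$ exactly when $\kappa=\kappa_j$.

The problem is to find the value of a root task of level $H$ by querying its cells and those of its descendants. There are $n^{\mathcal O(1)}$ cells, and the level-0 bits determine all of them.

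**Lemma 1.** *Every randomized algorithm with error at most $2/5$ needs at least $n^H/10$ queries.*

*Proof.* We define a random *flip* of a task. At level $0$, negate the bit. At level $i$, choose a step $j$ uniformly. Replace $D_j$ by a uniform vector among the $Q_i^k/2$ whose first coordinate has the opposite parity. Realize this change by independently flipping the subtasks whose digits must change.

A flip changes the value. By induction, its transition probabilities are symmetric. So if $X$ has uniform level-0 bits and $X'$ is its flip, the pair $(X,X')$ is exchangeable.

Fix $X$. A given level-$i$ task is flipped with probability at most $n^{-(H-i)}$. If $i\ge1$ and the task is flipped, a given cell of it turns from $0$ to $1$ with probability at most $2/Q_i^k\le n^{-i}$. Thus every cell turns from $0$ to $1$ with probability at most $n^{-H}$.

By averaging, it suffices to consider a deterministic algorithm with $t$ queries and error at most $2/5$ on $X$. With probability at least $1/5$ it is correct on both $X$ and $X'$, and then its two runs diverge. At the first differing answer, one run queries a cell that is $0$ in its own input and $1$ in the other. By exchangeability, this has probability at most $2tn^{-H}$. ∎

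### C.2 A smooth function that encodes the problem

**Variables.** Tasks share variables through a tree of *units*. The root unit has level $H$, and a unit of level $i\ge1$ has $k\log_2Q_i$ child units. The $l$-th subtask of every step of a task belongs to the $l$-th child of that task's unit. There are $\lesssim1$ units.

A unit of level $i$ has a *clock* $\sigma\in[0,n]$, a *flag* $\varphi\in[0,1]$, and two *registers* $p^0,p^1\in[-R_0,R_0]^k$. A level-0 unit has only $\varphi$ and $p^0$. Write $p^{(j)}=p^{j\bmod2}$. The actual coordinates are $(\ell_i\sigma,\ell_i\varphi,p^0,p^1)$, and gradients refer to these. Let $\omega$ collect the coordinates of all units.

**Positions of cells.** Fix a bijection $\mathrm{dig}:\{1,\dots,n\}\to\{0,\dots,r-1\}^k$. Within its unit, a level-$i$ task is identified by the steps $j_{i+1},\dots,j_H$ of its ancestors. We give its cell $(j,\kappa)$ the center

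$$
6s_i\Big(2n^2Q_i\sum_{i'=i+1}^Hr^{i'-i-1}\mathrm{dig}(j_{i'})+jnQ_i\,\mathbf e_1+\kappa\Big),
$$

with $(j,\kappa)=(0,0)$ at level $0$. Three facts follow:

- Distinct cells of a level-$i$ unit are at least $6s_i$ apart.
- All centers have non-negative coordinates of size $o(R_0)$.
- If two tasks of one unit descend from the same level-$i$ task, their centers differ by $\mathcal O(\ell_i/n)$.

For a task $X$, let $P_j$ be the center of its cell $(j,\kappa_j)$. The point $P_0$ does not depend on the input. For a unit of level $i\ge1$, let $A=6s_i(nQ_i\mathbf e_1+D)$, where $D$ is formed by using the flags of the child units as binary digits. Thus $A$ is affine in those flags. It equals $P_j-P_{j-1}$ when they are the digits of $D_j$.

**The function.** Let $\psi(v)=(1-\|v\|^2)_+^3$ and $J(v)=\sum_{a=1}^k\sqrt{1+v_a^2}$. Take two smooth partitions of unity on $[0,n]$, with first and second derivatives bounded by absolute constants:

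- $\pi_0,\dots,\pi_n$ pass monotonically from $\pi_{j-1}=1$ to $\pi_j=1$ on $[j-\frac23,j-\frac13]$.
- $\chi_1,\dots,\chi_n$ pass from $\chi_j=1$ to $\chi_{j+1}=1$ on $[j-\frac14,j+\frac14]$, for $1\le j<n$.

Both are locally constant elsewhere. For a task $X$ of level $i$ with value $\mathrm{val}$, put $\psi_j=\psi((p^{(j)}-P_j)/s_i)$. At level $0$, define

$$
G_X=E_0\,\varphi\,(1-2\,\mathrm{val}\,\psi_0)+\tfrac12J(p^0-P_0).
$$

At level $i\ge1$, define

$$
\begin{aligned}
G_X&=E_i\Big[\sigma+\varphi-(2\sigma+2)\sum_{j=0}^n\pi_j(\sigma)\psi_j-2\,\mathrm{val}\,\varphi\,\pi_n(\sigma)\psi_n\Big]\\
&\quad+\tfrac12J(p^0-P_0)+\sum_{j=1}^n\chi_j(\sigma)Z_j,\\
Z_j&=J(p^{(j)}-p^{(j-1)}-A)+\sum_{X'\text{ in step }j}G_{X'}.
\end{aligned}\tag{9}
$$

Informally, a register that holds the correct key pushes the clock forward, and the subtasks guide the other register to the next key.

**Lemma 2.** *For a level-$i$ task, uniformly on the box, $|Z_j-Z_{j'}|=o(E_i)$, $\|\nabla G_X\|\lesssim s_i$, and $\|\nabla^2G_X\|\lesssim1$.*

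*Proof.* Since $J$ is even and Lipschitz, the first term of $Z_j$ is within $\mathcal O(\|A\|)=o(\ell_i)$ of $J(p^1-p^0)$.

Let $X',X''$ be descendants of $X$ in the same unit, of level $i'<i$. Their first terms are $\mathcal O(nE_{i'})$, and their terms $\frac12J(p^0-P_0)$ differ by $\mathcal O(\ell_i/n)$. Their weights $\chi_j$ and the first terms of their $Z_j$ coincide. Induction on $i'$ gives

$$
|G_{X'}-G_{X''}|\lesssim nE_{i'}+\ell_i/n.
$$

With (8), this proves the first claim.

The first term of $G_X$ has size $\mathcal O(nE_i)=\mathcal O(s_i^2)$, and each differentiation contributes a factor $\mathcal O(1/s_i)$. Locally, the last sum in (9) has the form $Z_j+\chi_{j+1}(Z_{j+1}-Z_j)$. The first claim, $\ell_i\ge s_i$, and induction on $i$ now give both derivative bounds. ∎

Call a point of the box *$\gamma$-critical* if each partial derivative is at most $\gamma$ unless its coordinate is at the lower end, and at least $-\gamma$ unless its coordinate is at the upper end.

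**Lemma 3.** *Fix $\gamma<1/8$ and let $n$ be large. Every $\gamma$-critical point of $G_X$ has $\varphi=\mathrm{val}$. If $X$ has level at least $1$, it also has $\psi_n=1-o(1)$.*

*Proof.* Each $\psi_j$ enters $G_X$ with a non-positive coefficient. Its contribution to the derivative in $p^{(j)}_a$ is therefore zero or has the sign of $p^{(j)}_a-P_{j,a}$. At any clock value, at most one $\psi_j$ acts on each register.

At level $0$, the inequality $|p^0_a-P_{0,a}|>1$ would give a derivative of the same sign and of size above $1/(2\sqrt2)$, which criticality forbids. So $\psi_0=1-o(1)$. The derivative in the flag coordinate is $(E_0/\ell_0)(1-2\,\mathrm{val}+o(1))$, which forces $\varphi=\mathrm{val}$.

Now let $i\ge1$, and assume the lemma at level $i-1$ for every constant below $1/8$.

*Step 1: if $\sigma\in[j-\frac23,j-\frac13]$, then $|\psi_j-\psi_{j-1}|=o(1/n)$.* Here $\chi_j=1$. By (8), the first term of $Z_j$ changes the derivatives in the child flags by $o(1)$. So each subtask of step $j$ is at a $(\gamma+o(1))$-critical point of its own function. By induction, $A=P_j-P_{j-1}$. The argument of $J$ in $Z_j$ is then

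$$
\Delta=(p^{(j)}-P_j)-(p^{(j-1)}-P_{j-1}).
$$

Suppose $\Delta_a>1$. Then $p^{(j)}_a>P_{j,a}$ or $p^{(j-1)}_a<P_{j-1,a}$. In the first case, $p^{(j)}_a$ is not at its lower end and its derivative is at least $1/\sqrt2-1/2>\gamma$. In the second case, $p^{(j-1)}_a$ is not at its upper end and its derivative is below $-\gamma$. Both are impossible, and the case $\Delta_a<-1$ is symmetric. Hence $|\psi_j-\psi_{j-1}|=\mathcal O(1/s_i)$.

*Step 2: the dominant bump is nearly $0$ or $1$.* For arbitrary $\sigma$, choose $j$ with $\pi_j(\sigma)\ge\frac12$. The coefficient of $\psi_j$ then has size at least $E_i$. If $\psi_j>0$, its register is interior to the box, and the other terms contribute at most $3/2$ to each of its derivatives. So $\|\nabla\psi\|_\infty\le2s_i/E_i=o(1)$ at the argument of $\psi_j$. The only critical values of $\psi$ are $0$ and $1$. Therefore $\psi_j=\iota+o(1)$ for some $\iota\in\{0,1\}$.

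*Step 3: the clock is at an end.* Outside the intervals of Step 1, all $\pi_j'$ vanish. Inside them, $(2\sigma+2)\pi_j'(\psi_j-\psi_{j-1})=o(1)$. Lemma 2 gives $\sum_j\chi_j'Z_j=o(E_i)$. The derivative in the clock coordinate is thus

$$
(E_i/\ell_i)\big[1-2\iota-2\iota\,\mathrm{val}\,\varphi\,\pi_n'(\sigma)+o(1)\big].
$$

Since $E_i\ge\ell_i$ and $\pi_n'\ge0$, either $\iota=0$ and $\sigma=0$, or $\iota=1$ and $\sigma=n$.

*Step 4: the first case cannot occur.* Let $\sigma=0$, and suppose $p^0_a>P_{0,a}+1$. The derivative in $p^1_a$ is $d=\partial_aJ(p^1-p^0-A)$. We have $d\le\gamma$: this follows from criticality if $p^1_a>-R_0$, and otherwise $d<0$. The derivative in $p^0_a$ is then at least $1/(2\sqrt2)-\gamma>\gamma$, a contradiction. The case $p^0_a<P_{0,a}-1$ is symmetric, because $R_0>P_{0,a}+A_a$. Hence $\psi_0=1-o(1)$, so $\iota\ne0$.

We conclude that $\sigma=n$ and $\psi_n=1-o(1)$. The derivative in the flag coordinate is $(E_i/\ell_i)(1-2\,\mathrm{val}+o(1))$, so $\varphi=\mathrm{val}$. ∎

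Let $G$ be the function of the root task, and let $\beta_c$ be the bit in cell $c$. Each $\psi_j$ is a sum, over the cells $c=(j,\kappa)$, of $\beta_c$ times a bump at the center of $c$. The same holds for $\mathrm{val}\,\psi_n$ if we keep only the cells whose $\kappa$ has an odd first coordinate. At level $0$, $\mathrm{val}$ is itself a cell bit. Unrolling (9) therefore gives

$$
G(\omega)=G^{\rm pub}(\omega)+\sum_{\text{registers }p}\ \sum_c\beta_c\,\Xi_{p,c}(\omega),
$$

where $G^{\rm pub}$ and the $\Xi_{p,c}$ do not depend on the input.

Write $s=s_i$ for a register $p$ of level $i$. Each $\Xi_{p,c}$ is a bump in $p$ of radius $s$, multiplied by a factor of size $\mathcal O(s^2)$ that varies on scales at least $s$. The bumps of different cells are disjoint. So $\Xi_p=\sum_c\Xi_{p,c}$ has value $\mathcal O(s^2)$, gradient $\mathcal O(s)$ and Hessian $\mathcal O(1)$. In particular, $G^{\rm pub}$ obeys the derivative bounds of Lemma 2.

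### C.3 Splitting the input among workers

We use the following theorem of Chattopadhyay et al. (2021).

> Let a search problem on $m_0$-bit inputs, with $m_0$ large, need $t$ randomized queries for error $2/5$. Let $b_0\ge C\log m_0$, where $C$ is a sufficiently large absolute constant. Replace every input bit by the inner product modulo $2$ of two $b_0$-bit strings, one held by Alice and one by Bob. Then every public-coin protocol with error $1/3$ communicates $\Omega((t-\mathcal O(1))b_0)$ bits.

Our problem is a search problem once we accept every answer on inconsistent cell contents. Take $b_0=\Theta(\log n)$. By Lemma 1, Alice and Bob need $\Omega(n^H)$ bits to find the root value. Let $\beta_{c,1},\dots,\beta_{c,2b_0}$ be the bits of their two strings for cell $c$.

Fix a constant $c_0\in(0,1]$ and a smooth function $g_*$ on $\mathbb R^k$ such that $g_*(v)=c_0v_1$ for $\|v\|\le2$, $g_*(v)=0$ for $\|v\|\ge3$, $\|\nabla g_*\|\le1$ and $\|\nabla^2g_*\|\le\frac12$. For each register $p$ and each $l\le2b_0$, define

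$$
g_{p,l}(u)=-s^2\sum_c\beta_{c,l}\,g_*\Big(\frac{u-\mathrm{center}(c)}s\Big),\qquad
\bar g_{p,l}(u)=\min_{\xi\in\mathbb R}\Big\{\frac{\xi^2}2+g_{p,l}(u+\xi\mathbf e_1)\Big\}.
$$

The sum runs over the cells of the register's unit. Both functions have $k$ variables, and both are known to one of the two players.

The minimizer $\xi^*(u)$ solves $\xi=-\partial_1g_{p,l}(u+\xi\mathbf e_1)$. It is therefore unique, 1-Lipschitz in $u$, and at most $s$ in size. It follows that $\nabla\bar g_{p,l}(u)=\nabla g_{p,l}(u+\xi^*\mathbf e_1)$ is 1-Lipschitz. If $u$ is within distance $s$ of the center of $c$, then $\xi^*(u)=c_0s\beta_{c,l}$.

Introduce a variable $\xi_{p,l}\in[-R_0,R_0]$ for each pair $(p,l)$. Fix a smooth step function with values in $[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Apply it to each $\xi_{p,l}/(c_0s)$, and let $I_p(\xi)$ be the multilinear extension of the inner product modulo $2$, evaluated at the results. Then $|I_p|\le1$, $\|\nabla I_p\|\lesssim1/s$ and $\|\nabla^2I_p\|\lesssim1/s^2$.

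Choose $\vartheta>0$ with $1/\vartheta\lesssim1$ so that the first term of $\Psi$ below has Hessian norm at most $1/4$. Define

$$
\begin{aligned}
\Psi(\omega,\xi)&=\vartheta\Big[G^{\rm pub}(\omega)+\sum_pI_p(\xi)\,\Xi_p(\omega)\Big]+\tfrac12\|\omega\|^2+\tfrac12\|\xi\|^2,\\
\widetilde F(\omega,\xi)&=\Psi(\omega,\xi)-\tfrac12\|\omega\|^2+\sum_{p,l}\big[g_{p,l}(p+\xi_{p,l}\mathbf e_1)-\bar g_{p,l}(p)\big].
\end{aligned}
$$

The function $\Psi$ does not depend on the input, and its Hessian has eigenvalues in $[\frac34,\frac54]$. By the *residual* of a function at a point of a polytope, we mean the distance from its negative gradient to the normal cone.

**Lemma 4.** *If $\widetilde F$ has residual $\varrho$ at $(\omega,\xi)$, then $G$ has residual $\lesssim\varrho$ at $\omega$.*

*Proof.* Let $\xi^*$ collect the minimizers at the registers of $\omega$. Each expression

$$
\tfrac12\xi_{p,l}^2+g_{p,l}(p+\xi_{p,l}\mathbf e_1)-\bar g_{p,l}(p)
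$$

is non-negative everywhere and vanishes at $(\omega,\xi^*)$, so its gradient vanishes there. If $p$ is within distance $s$ of the center of a cell $c$, then $I_p(\xi^*)=\beta_c$ and $\nabla I_p(\xi^*)=0$. Otherwise $\Xi_p$ and its gradient vanish at $\omega$. Hence

$$
\nabla\widetilde F(\omega,\xi^*)=(\vartheta\nabla G(\omega),\,0).
$$

The function $\widetilde F$ is $\frac14$-strongly convex in $\xi$, so $\|\xi-\xi^*\|\le4\varrho$. Its gradient has Lipschitz constant $\lesssim1$, and the claim follows. ∎

### C.4 Writing the function as a hyper-polyhedral problem

Let $R_1=nR_0$. Given $\epsilon$, choose the largest admissible $n$ with

$$
\epsilon\le(nR_1)^{-2}=n^{-21-H(k+2)/k}.\tag{10}
$$

Divide all coordinates by $R_1$ and all function values by $R_1^2$. Hessians are unchanged, and residuals are divided by $R_1$. The box now has diameter $o(1)$. After subtracting a constant, $\Psi$ and its gradient are $o(1)$ on it.

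The master's variable is $z=(\omega,\xi,e)$, with one new scalar $e$. Each worker's variable is tied to a linear function of $z$:

| One worker for each | Variable tied to | Objective |
|---|---|---|
| pair $(p,l)$ | $p+\xi_{p,l}\mathbf e_1$ | $g_{p,l}$ |
| pair $(p,l)$ | $p$ | $-\bar g_{p,l}$ |
| coordinate of $\omega$ | that coordinate | $-x^2/2$, continued linearly outside $[-1,1]$ |
| the scalar $e$ | $e$ | $x$ |

There are $N\lesssim1$ workers, each with at most $k$ variables. Their objectives have 1-Lipschitz gradients of norm at most $1$. The cuts are:

- the ties in the table, each written as two inequalities;
- the box for $(\omega,\xi)$, and $e\le\frac12$;
- the inequalities placing $e$ above the tangent planes of $\Psi$ at the points of a finite $\sqrt\epsilon$-net of the box.

They define a polytope $P$ that does not depend on the input. Fix any $w^0\in P$, and multiply all cuts by a large number $\Gamma$. To obtain the form (2), place these variables in the second-level blocks and pad with variables that occur in no objective and no cut. The consensus constraints then involve only padding variables, and we may ignore them.

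Hoffman's (1952) error bound says that the distance to a non-empty polyhedron is at most a constant times the total violation of its inequalities. Hence $h(w)\ge\Gamma\operatorname{dist}(w,P)/C'$, where $C'$ denotes constants independent of $\Gamma$. The objectives are Lipschitz, so the sublevel set in Assumption 2 lies within distance $C'/\Gamma$ of $P$. Assumption 2 therefore holds with $R=1$ for large $\Gamma$.

Call the worker with objective $-\bar g_{p,1}$, for the root register $p=p^{(n)}$, the *designated worker*.

**Lemma 5.** *For large $n$ and sufficiently large $\Gamma$, at every $\epsilon$-stationary point the designated worker's variable is within distance $s_H$ of the root's $P_n$, in the original units.*

*Proof.* Let $(w,y)$ be $\epsilon$-stationary, and put $y^+=\mathcal P_Y(y+\eta_\lambda(Bw-c))$. Write $f=\sum_jf_j$. Since $\eta_\lambda\|B\|\le2$,

$$
\|\nabla f(w)+B^\top y^+\|\le3\sqrt\epsilon.\tag{11}
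$$

Moreover, $y^+$ maximizes $\langle\cdot,Bw-c-d\rangle$ over $Y$, where $d=(y^+-y)/\eta_\lambda$ has norm at most $\sqrt\epsilon$. Let $w'$ be the projection of $w$ onto $P$. Then

$$
h(w)\le\langle y^+,Bw-c\rangle+C'\le\langle B^\top y^+,w-w'\rangle+C'\le C'(\operatorname{dist}(w,P)+1).
$$

By Hoffman's bound, $\operatorname{dist}(w,P)\le C'/\Gamma$. Also, $y^+_l>0$ only if cut $l$ has slack at most $\sqrt\epsilon/\Gamma$ before scaling.

Suppose the lemma fails along a sequence $\Gamma\to\infty$. There are finitely many inputs and cuts. So we may pass to a subsequence on which the input and the support of $y^+$ are fixed and $w$ converges to a point $\bar w\in P$. All cuts in that support are active at $\bar w$. Finitely generated cones are closed, so (11) shows that $f$ has residual at most $3\sqrt\epsilon$ at $\bar w$ on $P$.

Eliminate the multipliers of the ties. The objective, as a function of $z$, then has residual $\lesssim\sqrt\epsilon$. Its derivative in $e$ is $1$, so some tangent cut is active and $e<\frac12$. The multipliers of the tangent cuts therefore sum to $1$, up to an error $\lesssim\sqrt\epsilon$.

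An active tangent plane is a highest one, so it lies at most $\frac58\epsilon$ below $\Psi$ at $(\omega,\xi)$. By strong convexity, its point of tangency is within $\mathcal O(\sqrt\epsilon)$ of $(\omega,\xi)$. Its slope is then within $\mathcal O(\sqrt\epsilon)$ of $\nabla\Psi(\omega,\xi)$. It follows that $\widetilde F$ has residual $\lesssim\sqrt\epsilon$ on the box.

In the original units, Lemma 4 and (10) show that $G$ has residual $\lesssim R_1\sqrt\epsilon\le1/n$. For large $n$, the point is thus $\frac1{16}$-critical, and Lemma 3 gives $\psi_n>\frac12$. The designated variable at $\bar w$ is therefore strictly within distance $s_H$ of $P_n$, a contradiction. ∎

### C.5 Conclusion of the proof

Let the worker for $e$ be active in every iteration. Let all other workers be active exactly at the multiples of $\tau$. Suppose an algorithm achieves $T(\epsilon)\le T$ with probability at least $2/3$ on every member of the family.

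Alice and Bob simulate the algorithm with public coins. Both simulate the master and the workers whose objectives do not depend on the input. Each simulates the workers defined by his or her own bits, and forwards their messages to the other.

At the start, and after each activation of the designated worker, they evaluate the root cell nearest to that worker's variable. This costs $\mathcal O(\log n)$ bits. If it is a cell $(n,\kappa)$ that stores $1$, they output the parity of the first coordinate of $\kappa$.

Such an output is always correct. By Lemma 5, it is produced by iteration $T(\epsilon)$. Stopping the simulation at iteration $T$ therefore gives a protocol with error at most $1/3$. By Section C.3,

$$
(T/\tau)(NW+\log n)+\log n=\Omega(n^H).
$$

Hence $T\ge\tau n^H/\big(W(\log n)^{\mathcal O(1)}\big)$. Consecutive admissible values of $n$ differ by the factor $2^k$, so (10) gives

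$$
n^H=\Omega\Big(\epsilon^{-\frac{H}{21+H(k+2)/k}}\Big).
$$

The exponent tends to $k/(k+2)$ as $H\to\infty$. Choose $H$ so that it exceeds $k/(k+2)-\zeta/2$. For small $\epsilon$, the remaining factor $\epsilon^{-\zeta/2}$ absorbs the constants and logarithms. This proves Theorem 3. ∎
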